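# Exact Capacity Results for Partially Cognitive Radios via Rotated Time Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian partially cognitive radio channel, the cognitive transmitter knows one part of the legitimate message (rate $R_0$) but not the other (rate $R_1$), and sends its own message at rate $R_2$. We study mixed interference with cross gains $0<b<1\le ab$, and the sums $\sum\mu_iR_i$ with $\mu_1>\mu_0\ge\mu_2>0$. In our scheme the transmitters split the signal space into at most two bands and let the shared message rotate them. We prove that it attains the weighted sum capacity, with one possible exception: its optimum never lets the two unshared messages overlap, and gives the legitimate one less than an explicit power $q_b$. On an explicit channel, the optimal scheme carries the whole shared message in the rotation, and jointly Gaussian inputs with time sharing and power control are strictly suboptimal. The converse rests on a new entropy inequality that can be tight at two different Gaussian laws at once. For the same gains, it also yields the entire capacity region when $P_1\ge3.93(1+b^2P_2)$.

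## I. Introduction

An overlay cognitive radio uses what it knows about a legitimate user's message both to relay that message and to protect its own. When it knows the whole message and causes weak interference, the capacity region is known [2], [3].

Partial knowledge is much less well understood. It was studied under strong interference in [4], and under weak and mixed interference by Chung, Sridharan, Vishwanath and Hwang [1], who gave inner and outer bounds. For the related model with conferencing transmitters, capacity is known to within a constant gap [5], [6].

The obstacle to exact results is that, given the shared message, the two users face an ordinary interference channel. There it can pay to time share between two power allocations, as in Costa's noisebergs [7]. Costa, Nair, Ng and Wang [8] conjectured an entropy inequality that would make such schemes optimal, and Liu [9] disproved it. Recent exact converses concern a corner point [10] or the sum rate of treating interference as noise [11].

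This paper proves a converse that is tight for two-band schemes on the partially cognitive channel. Under the assumptions in the abstract, Theorem 4 gives the weighted sum capacity. In particular, for $b\le1/2$ and powers above explicit thresholds, it gives the largest total rate for every prescribed rate of the unshared legitimate message.

Ordinary time sharing does not always meet this converse. Theorem 5 exhibits a channel where it fails, and where capacity is reached by sending the shared message in the orientation of the bands. Carrying information in a schedule or a subspace is a known idea in relaying [12] and noncoherent communication [13]. Small non-Gaussian perturbations are also known to improve on Gaussian signaling in interference channels [14], [15]. Here the non-Gaussian scheme is exactly optimal.

Section II gives the model. Section III proves the entropy inequality and the outer bound. Section IV describes the scheme, Section V shows when the bounds meet, and Section VI lists what remains open.

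## II. System Model and Preliminaries

### A. Gaussian Partially Cognitive Radio Channel

As in [1],
$$Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,$$
with standard Gaussian noises and average power constraints $P_1,P_2>0$. The messages $W_0,W_1,W_2$ are independent and uniform. Transmitter 1 knows $(W_0,W_1)$ and Transmitter 2 knows $(W_0,W_2)$. Receiver 1 decodes $(W_0,W_1)$ and Receiver 2 decodes $W_2$.

Let $\mathcal C$ be the capacity region. The region considered in [1] is its intersection with a half-space $R_1\ge\mu R_0$. **Throughout, $0<b<1$ and $ab\ge1$.** Logarithms are natural, $C(x)=\frac12\log(1+x)$, and
$$\Omega(Q_1,Q_2)=1+P_1+b^2P_2+2b\sqrt{(P_1-Q_1)(P_2-Q_2)}.$$
This function is concave and nonincreasing on $\mathcal B=[0,P_1]\times[0,P_2]$.

### B. Entropy and Scores

All random vectors in $\mathbb R^n$ have finite second moments. Write
$$\langle A,B\rangle=\tfrac1n\mathbb E[A\cdot B],\qquad \|A\|^2=\langle A,A\rangle,\qquad H(A)=\tfrac2nh(A)-\log2\pi e.$$
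Let $N_t$ be a standard Brownian motion independent of everything else. The score $\sigma_A$, when it exists, is the square-integrable function of $A$ with $\mathbb E[\sigma_A\cdot\zeta(A)]=\mathbb E\operatorname{div}\zeta(A)$ for all smooth compactly supported $\zeta$. We use the following standard facts [16], [17].

1. $e^{H(A)}\le\|A\|^2$, and $e^{H(A+N_t)}\ge e^{H(A)}+t$ (the entropy power inequality, EPI).
2. $\mathbb E\sigma_A=0$ and $\langle\sigma_A,A\rangle=1$. If $B$ is independent of $A$, then $\sigma_{A+B}=\mathbb E[\sigma_A|A+B]$. In particular, $t\sigma_{A+N_t}=\mathbb E[N_t|A+N_t]$.
3. $\partial_tH(A+N_t)=\|\sigma_{A+N_t}\|^2\le1/t$.
4. For arbitrarily dependent $A,B$, $\partial_\theta H(A+\theta B+N_t)|_{\theta=0}=2\langle\sigma_{A+N_t},B\rangle$. This is the gradient formula of [18] with input $(A,B)$.

## III. The Outer Bound Region

### A. An Extremal Inequality

Let $\delta,L>0$, $m\ge\nu>0$ and $s\ge0$. Put $\phi(x)=\log x-1+1/x$ for $x\ge1$, and $\phi(x)=0$ otherwise. For $u>0$ define
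$$g_0(u)=\nu\log u-m\log(u+\delta)-su,\qquad \varepsilon=g_0',\qquad g(u)=g_0(u)+\phi\Big(\frac L{u+\delta}\Big).$$
Two elementary properties will be used repeatedly.

- **(P1)** $u(u+\delta)\varepsilon(u)=\nu\delta-(m-\nu)u-su(u+\delta)$ is nonincreasing.
- **(P2)** On $(0,L-\delta]$, $\Pi(u)=u(u+\delta)g'(u)$ is a polynomial of degree at most two, with $\Pi(0)>0$.

For independent $S$ and $X$, write $S_t=S+N_t$. For $d\ge\delta$ let
$$F=H(X+S_d)-H(S_d)+\nu H(S)-mH(S_\delta)-\|X\|^2/L-s\|S\|^2.$$
When $d=\delta$, the supremum of $F$ over white Gaussian pairs is $\sup g$. To show that no other pair does better, we deform $(d,\delta,s)$ until a crude bound becomes tight.

In the next two lemmas, $L=1$ and $m>\nu$. Put $\bar u=\nu\delta/(m-\nu)$. By (P1), $g_0$ has a unique maximizer $u_1\le\bar u$, with equality when $s=0$. Let $G=g_0(u_1)$ and
$$\Theta(u)=\varepsilon(u)-(u+d)\varepsilon(u)-(u+d)\varepsilon(u)^2.$$

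**Lemma 1.** If $s>0$, then $F$ has a maximizer. At a maximizer there is a probability measure $\omega$ on $(0,\bar u]$ such that
$$\partial_dF=-\!\int\!\varepsilon\,d\omega,\qquad\partial_\delta F=-\!\int\!\frac{m\,d\omega}{u+\delta},\qquad\partial_sF=-\!\int\! u\,d\omega,\tag{1}$$
$$0\le\int(u+d)\varepsilon\,d\omega\le1/d,\qquad\int\Theta\,d\omega\ge0.\tag{2}$$

**Proof:** *Existence* (compare [19]). We have
$$F\le\log(1+\|X\|^2/d)-\|X\|^2-(m-\nu)\log\delta-s\|S\|^2.$$
So a maximizing sequence has bounded second moments and a weakly convergent subsequence. Along it, entropy is upper semicontinuous, because first moments converge and relative entropy with respect to a density proportional to $e^{-|x|}$ is lower semicontinuous. Entropies of the form $H(A+N_t)$ are also lower semicontinuous, since $I(A;A+N_t)$ is. Second moments are lower semicontinuous. Hence the limit is a maximizer.

*First variation.* Let $\sigma_t$ be the score of $S_t$ and $\tau$ that of $T=X+S_d$. Put
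$$e=\sigma_d-\mathbb E[\tau|S_d],\qquad e_t=\mathbb E[e|S_t]\quad(0\le t\le d).$$
On centered square-integrable functions of $S$, define $Kf=\mathbb E\big[\mathbb E[f|S_\delta]\,\big|\,S\big]$. This operator is self-adjoint and nonnegative. It is injective because Gaussian convolution is.

Perturbing $X$ to $X+\theta\zeta(X)$ gives $\mathbb E[\tau|X]=X$. Perturbing $S$ to $S+\theta\zeta(S)$ changes $h(S)$ by $\mathbb E\log\det(I+\theta\nabla\zeta)$. Stationarity therefore shows that $S$ has a score $\sigma_0$, and that
$$e_0=\nu\sigma_0-mK\sigma_0-sS.\tag{3}$$
Taking means gives $\mathbb ES=0$.

*Second variation.* Let $f$ be a bounded centered scalar function and $\beta$ a fair sign. Given $\beta$, multiply the law of $S$ by $1+\theta\beta f$. The average change in $F$ is
$$\tfrac2n\big[I(\beta;S_d)-I(\beta;T)+mI(\beta;S_\delta)-\nu I(\beta;S)\big]\le0.$$
Data processing gives $I(\beta;S_d)\ge I(\beta;T)$. Letting $\theta\to0$ yields $K\le\nu/m$.

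*The measure.* It follows that $\mathcal U=\delta K(1-K)^{-1}$ is injective and $0\le\mathcal U\le\bar u$. From $\mathbb E[S|S_\delta]=S_\delta-\delta\sigma_\delta$ we get $KS=S-\delta K\sigma_0$, that is, $S=\mathcal U\sigma_0$. Define $\omega$ by the spectral theorem:
$$\int\chi\,d\omega=\langle\sigma_0,\mathcal U\chi(\mathcal U)\sigma_0\rangle.$$
Its mass is $\langle\sigma_0,S\rangle=1$. Since $K=\mathcal U(\mathcal U+\delta)^{-1}$, (3) reads $e_0=\mathcal U\varepsilon(\mathcal U)\sigma_0$. Thus
$$\|S\|^2=\!\int\! u\,d\omega,\quad\|\sigma_\delta\|^2=\!\int\!\frac{d\omega}{u+\delta},\quad\|e_0\|^2=\!\int\! u\varepsilon^2d\omega,\quad\langle e,\sigma_d\rangle=\langle e_0,\sigma_0\rangle=\!\int\!\varepsilon\,d\omega.$$
Also $\|\tau\|^2=\langle\tau,\sigma_d\rangle=\|\sigma_d\|^2-\langle e,\sigma_d\rangle$. Fact 3 now gives (1). Next,
$$\|X\|^2=\langle\tau,X\rangle=1-\langle\tau,S_d\rangle=\langle e,S_d\rangle=\langle e_0,S\rangle+d\langle e,\sigma_d\rangle=\int(u+d)\varepsilon\,d\omega.$$
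Since $\|X\|^2\le\|\tau\|^2\le1/d$, the first part of (2) follows.

*The inequality.* The centered vectors $\mathbb E[\tau|X]$ and $\mathbb E[\tau|S_d]$ are independent. The Hoeffding projection inequality, used for scores in [17], gives $\|\tau\|^2\ge\|X\|^2+\|\sigma_d-e\|^2$. Equivalently,
$$\langle e,\sigma_d\rangle-\|X\|^2-\|e\|^2\ge0.\tag{4}$$

For every centered $f(S)$, expanding $\|e_\delta-\mathbb E[f|S_\delta]\|^2\ge0$ gives $\|e_\delta\|^2\ge2\langle e_0,f\rangle-\langle f,Kf\rangle$. Take $f=\chi(\mathcal U)\sigma_0$ with $\chi=(u+\delta)\varepsilon\,1_{\{u>\eta\}}$ and let $\eta\downarrow0$. This shows $\|e_\delta\|^2\ge\int(u+\delta)\varepsilon^2d\omega$.

Given $S$, expand $e$ in Hermite polynomials of $N_d$. Then $\|e_t\|^2$ is a power series in $t/d$ with nonnegative coefficients, so it is convex in $t$. Therefore
$$\|e\|^2\ge\|e_0\|^2+\frac d\delta\big(\|e_\delta\|^2-\|e_0\|^2\big)\ge\int(u+d)\varepsilon^2d\omega.$$
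Substituting in (4) completes the proof. ∎

**Lemma 2.** Suppose that $\gamma=\max g-G>0$. There is a continuous, piecewise smooth path $(d,\delta,s)(t)$, $0\le t<t_1$, starting from the given parameters with $d=\delta$, on which $d\ge\delta>0$, $s\ge0$ and
$$\rho(u):=-\dot d\,\varepsilon(u)-\frac{m\dot\delta}{u+\delta}-\dot su-\dot G-\Theta(u)\ge0\quad\text{on }(0,\bar u].\tag{5}$$
Moreover $\phi(1/d)\to\gamma$ as $t\to t_1$. Dots denote right derivatives.

**Proof:** Let $u_0$ maximize $g$ and put $v=u_0+d$. Since $\gamma>0$, we have $v<1$, $u_0<u_1$ and
$$\varepsilon(u_0)=1/v-1,\qquad G-g_0(u_0)=B:=\phi(1/v)-\gamma.\tag{6}$$
We impose $\dot v=1-v$ and maintain (6) with $\gamma$ fixed. Then $\dot B=-(1-v)^2/v$, and $B$ reaches zero at a finite time $t_1$.

*Stage 1: $s>0$.* Put $w=u_1+d$ and impose $\dot w=w-1$. Let
$$y=\frac{u_1}{u_0},\qquad z=\frac{u_1+\delta}{u_0+\delta},\qquad\psi(y)=\frac{(y-1)^2}y,\qquad A=\frac{(w-v)(1-v)}v.$$
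The condition $\varepsilon(u_1)=0$ reads $(w-v)s=\nu(1-1/y)-m(1-1/z)$, and (6) becomes
$$\nu\psi(y)-m\psi(z)=A,\qquad\nu\phi(y)-m\phi(z)=B.\tag{7}$$
Since $\psi'(y)=(1+y)\phi'(y)$, this system has a nonzero Jacobian for $y>z>1$, so it can be solved locally in $t$. The parameters are recovered from $u_0=(w-v)/(y-1)$, $u_0+\delta=(w-v)/(z-1)$ and $d=v-u_0$.

*Stage 2: $s=0$.* Once $s=0$, keep it there, so that $\delta=(m/\nu-1)u_1$. Then $G-g_0(u_0)$ is a function of $y$ alone, with value zero at $y=1$ and positive derivative for $y>1$. So (6) determines $y$, and then
$$u_0=\frac v{1-v}\Big(\nu-\frac m{1+(m/\nu-1)y}\Big).$$
This stage continues up to $t_1$. There $y\to1$, $u_0\to0$ and $d\to v(t_1)$, so $\phi(1/d)\to\gamma$.

*Factorization of $\rho$.* Differentiating (6), $G=g_0(u_1)$ and $\varepsilon(u_1)=0$ gives $\rho(u_0)=\rho(u_1)=0$ and
$$\rho'(u_0)=(1-v-\dot v)\big(\varepsilon'(u_0)+v^{-2}\big),\qquad\rho'(u_1)=(w-1-\dot w)\varepsilon'(u_1).$$
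The function $\rho$ is rational, with poles of order at most two at $0$ and $-\delta$. At infinity it is $O(u)$ in Stage 1 and $O(1)$ in Stage 2. Hence, with $j=2$ in Stage 1 and $j=1$ in Stage 2,
$$\rho(u)=\frac{(u-u_0)^2(u_1-u)^j\,\ell(u)}{u^2(u+\delta)^2}\tag{8}$$
for an affine function $\ell$. The double poles come only from $(u+d)\varepsilon^2$, so
$$\ell(0)=\frac{\nu^2d\,\delta^2}{u_0^2u_1^j},\qquad\ell(-\delta)=\frac{m^2(d-\delta)\delta^2}{(u_0+\delta)^2(u_1+\delta)^j}.$$
Since $\varepsilon(u_0)>0$, we have $\nu/u_0>m/(u_0+\delta)$. Thus, whenever $d\ge\delta$, $\ell(0)>\ell(-\delta)\ge0$ and $\ell$ is positive on $[0,\infty)$. This gives (5), because $u_1=\bar u$ in Stage 2.

*The inequality $d\ge\delta$ persists.* Consider a time at which $d=\delta$. If $\Pi'(u_0)\ge0$, then by (P2) $g$ is nondecreasing on $[u_0,1-\delta]$. This would give $G+\gamma=g(u_0)\le g_0(1-\delta)\le G$, which is false. So $\Pi'(u_0)<0$, that is, $\nu v^2/u_0^2>1+m$.

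Now compare the residues of (5) and (8) at $-\delta$. Using $(u_1+\delta)/u_1\ge m/\nu$,
$$m(\dot d-\dot\delta)+m(1+m)=\frac{\nu^2v^2}{u_0^2}\Big(\frac{u_1+\delta}{u_1}\Big)^j>m(1+m).$$
So $\dot d>\dot\delta$ at every such time, and $d-\delta$ cannot become negative.

*Stage 1 ends before $t_1$.* The product $(w-1)(1-v)$ is constant, which gives $\dot A=(1+w/v)\dot B$. Differentiating (7),
$$m(y-z)\phi'(z)\dot z=(w/v-y)\dot B>0,$$
so $z$ increases. The condition $s\ge0$ gives $z<m/(m-\nu)$, and then (7) bounds $y$. Thus $(y,z)$ stays in a compact subset of
$$\{y>z>1,\ \nu(1-1/y)\ge m(1-1/z)\}.$$
On this set both left sides of (7) are positive, because $\varepsilon>0$ on $(0,u_1)$. So $A$, $B$ and $w-v$ stay bounded away from zero. The solution therefore continues until $s=0$, and this happens before $t_1$. ∎

**Theorem 1.** Let $\delta,L>0$, $m\ge\nu>0$ and $s\ge0$. In every dimension, all independent $S,X$ with finite second moments satisfy
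$$H(X+S_\delta)+\nu H(S)-(1+m)H(S_\delta)-\frac{\|X\|^2}L-s\|S\|^2\le\sup_{u>0}g(u).\tag{9}$$

**Proof:** The case $m=\nu$ follows by letting $m\downarrow\nu$, so assume $m>\nu$. Both sides are nondecreasing in $L$. The right side is continuous and unbounded in $L$, and equals $G$ as long as $\gamma=0$. It therefore suffices to treat $\gamma>0$. By rescaling we may take $L=1$.

Follow the path of Lemma 2. For $0<\eta<1$, let $\Phi(t)$ be the maximum of $F$ at parameters $(d,\delta,s+\eta)$. It is locally Lipschitz, by Fact 3 and because maximizers have $\|S\|^2\le\bar u$.

Lemma 1 applies with $\varepsilon-\eta$ in place of $\varepsilon$. Both parts of (2) together give $\int\Theta\,d\omega\ge-O(\eta)$, uniformly on compact time intervals. Holding a maximizer fixed and using (1) and (5), we obtain for almost every $t$
$$\dot\Phi-\dot G\ge\int(\rho+\Theta)\,d\omega+\eta\dot d\ge-O(\eta).$$

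On the other hand, $H(X+S_d)-H(S_d)\le\log(1+\|X\|^2/d)$ and the EPI give $\Phi-G\le\phi(1/d)$. Hence
$$\Phi(0)-G(0)\le\phi(1/d(t))+O(\eta).$$
Let $\eta\to0$ and then $t\to t_1$. The right side tends to $\gamma$, which proves (9). ∎

**Remark 1.** For $m=\nu$, (9) involves the functional conjectured in [8] to have Gaussian maximizers. The counterexamples in [9] fix the power of $X$. Theorem 1 instead charges a price for that power and places no smoothness constraint on $S$. When $g$ has two maximizers, (9) is tight for every division of the coordinates between them.

Let $\Lambda(r)=(\log r)/(r-1)$. This is a decreasing function with $\Lambda(1)=1$.

**Lemma 3.** Let $u>0$, $v=u+\delta$ and $x>1$ satisfy
$$\Lambda(1/x)\ge1+\Lambda(v/u).\tag{10}$$
If $L=xv$, $s=0$ and $m=\nu=(1-1/x)u/\delta$, then $u$ is a global maximizer of $g$. Condition (10) holds whenever $x\ge4.93$.

**Proof:** Direct calculation gives $g'(u)=0$ and
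$$g(u)=(1-1/x)\big[\Lambda(1/x)-1-\Lambda(v/u)\big]\ge0.$$
The function $g$ is negative on $[L-\delta,\infty)$, and $\Pi$ is positive at $0$ and at $L-\delta$. So $g$ is negative from the larger root of $\Pi$ onward. Hence $u$ is the smaller root and the global maximizer. Finally, $\Lambda(1/4.93)>2$. ∎

### B. Gaussian Partially Cognitive Radio Channel

From now on $\delta=1-b^2$. For a code of length $n$, put $S=b(X_2^n+Z_2^n)$, so that $S_\delta$ has the law of $bX_2^n+Z_1^n$. Let $Q_j=\|X_j^n-\mathbb E[X_j^n|W_0]\|^2$. The inputs are independent given $W_0$, so Cauchy–Schwarz gives $\|Y_1^n\|^2\le\Omega(Q_1,Q_2)$.

By Fano's inequality, up to terms that vanish with the error probability,
$$\begin{aligned}2R_0&\le\log\Omega(Q_1,Q_2)-H(Y_1^n|W_0),\\2R_1&\le H(Y_1^n|W_0)-H(S_\delta|W_0),\\2R_2&\le H(S|W_0)-\log b^2.\end{aligned}\tag{11}$$

**Definition 1.** Let $q_b>0$ solve $\Lambda\big(1/(1+q_b)\big)=1+\Lambda(b^{-2})$.

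Thus $q_b<3.93$, and $q_b\to0$ as $b\to0$. For example, $q_b\approx0.096$ at $b=0.1$.

**Definition 2.** For weights $\mu_1>\mu_0\ge\mu_2>0$, scaled so that $\mu_1-\mu_0=1$, put
$$f(q,p)=\log(1+q+b^2p)-\mu_1\log(1+b^2p)+\mu_2\log(1+p).$$
For prices $L>0$ and $s\ge0$, let
$$2\overline M(L,s)=\max_{\mathcal B}\Big[\mu_0\log\Omega+\frac{Q_1}L+sb^2Q_2\Big]+\sup_{q,p\ge0}\Big[f(q,p)-\frac qL-sb^2p\Big].$$

Take $m=\mu_0$ and $\nu=\mu_2$ in $g$, and write $u=b^2(1+p)$. The second bracket is largest at $q=(L-u-\delta)^+$, where it equals $g(u)-\mu_2\log b^2+sb^2$.

**Theorem 2.** For the weights of Definition 2, suppose that $g$ is nondecreasing on $(0,b^2]$ or that $L\ge1+q_b$. Then $\sum\mu_iR_i\le\overline M(L,s)$ on $\mathcal C$.

**Proof:** Let $F$ be the left side of (9). We claim that $F\le\sup_{u\ge b^2}g(u)$ whenever $S$ has the form $b(X_2^n+Z_2^n)$. Applying the claim to the centered inputs given each value of $W_0$, averaging, and using (11) proves the theorem.

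If $g$ is nondecreasing on $(0,b^2]$, the claim is Theorem 1.

Suppose that $L\ge1+q_b$. Let $\nu_*=(1-1/L)b^2/\delta$, and let $F_*,g_*$ correspond to the parameters $m=\nu=\nu_*$, $s=0$. Theorem 1 and Lemma 3 give $F_*\le\max g_*=g_*(b^2)$. The difference $\tilde g=g-g_*$ has the form of $g_0$, with coefficients $\nu-\nu_*$, $m-\nu_*$ and $s$. There are three cases.

- If $\nu<\nu_*$, then $F-F_*$ is a combination of $H(S)-H(S_\delta)$, $H(S_\delta)$ and $\|S\|^2$ with nonpositive coefficients. Each is smallest at $X_2^n=0$, the first by data processing. So $F\le g(b^2)$.
- If $\nu\ge\nu_*$ and $\tilde g'(b^2)\le0$, then the EPI and (P1) give $F-F_*\le\tilde g(e^{H(S)})\le\tilde g(b^2)$. Again $F\le g(b^2)$.
- Otherwise $\tilde g$ increases on $(0,b^2]$ by (P1). Then $g\le g(b^2)$ on that interval, and Theorem 1 gives the claim. ∎

## IV. Achievable Region for the Gaussian Channel

In each band, $q$ is the power given to $W_1$. The powers $p$ and $c$ go to a private and a common part of $W_2$, as in Han–Kobayashi coding [20].

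**Definition 3.** Let $(q,p,c)$ be a nonnegative random triple with finitely many values, $\mathbb Eq\le P_1$ and $\mathbb E(p+c)\le P_2$. Put
$$r_0=\tfrac12\log\Omega\big(\mathbb Eq,\mathbb E(p+c)\big)-\mathbb E\,C\big(q+b^2(p+c)\big),\qquad r_1=\mathbb E\,C\Big(\frac q{1+b^2p}\Big),$$
$$r_c=\mathbb E\,C\Big(\frac{b^2c}{1+q+b^2p}\Big),\qquad r_2=r_c+\mathbb E\,C(p).$$
Let $\mathcal R_{in}$ be the union, over such triples, of the nonnegative rates with
$$R_1\le r_1,\qquad R_0+R_1\le r_0+r_1,\qquad R_2\le r_2.\tag{12}$$

In $r_0$, the received power is averaged over the bands *inside* the logarithm. This is the gain from rotation.

**Theorem 3.** If $0<b<1\le ab$, then $\mathcal R_{in}\subseteq\mathcal C$.

**Proof:** Bits of $W_0$ can be sent as part of $W_1$, so it suffices to achieve $(r_0,r_1,r_2)$.

*Encoding strategy:* Group the channel uses into vectors of length $k$. Let the diagonal matrices $D_q,D_p,D_c$ list the values of $(q,p,c)$ in proportion to their probabilities, rounding down and padding with zeros. Let $O$ be a Haar orthogonal matrix and $\xi_0,\xi_1,\xi_c,\xi_p$ standard Gaussian vectors, all independent. Set
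$$X_1=\sqrt{P_1-\mathbb Eq}\;\xi_0+OD_q^{1/2}\xi_1,$$
$$X_2=\sqrt{P_2-\mathbb E(p+c)}\;\xi_0+O\big(D_c^{1/2}\xi_c+D_p^{1/2}\xi_p\big).$$
Use superposition coding on this vector channel. The message $W_0$ selects a codeword with letters $U=(O,\xi_0)$. The message $W_1$ and the two parts of $W_2$ select satellite codewords with letters $\xi_1$, $\xi_c$ and $\xi_p$.

*Output entropies:* Each output vector $Y$ is a uniformly rotated Gaussian vector. In polar coordinates,
$$h(Y)=h(|Y|^2)+\big(\tfrac k2-1\big)\mathbb E\log|Y|^2+\log\frac{\pi^{k/2}}{\Gamma(k/2)}.$$
Here $|Y|^2$ is a sum of independent $\chi_1^2$ variables with bounded weights, each at least one. So $h(|Y|^2)$ is bounded below, and $\mathbb E\log(|Y|^2/k)-\log\|Y\|^2\to0$. Stirling's formula and Fact 1 give $H(Y)-\log\|Y\|^2\to0$ as $k\to\infty$.

Write $\Omega$ for its value in $r_0$. Then $\|Y_1\|^2\to\Omega$. Since $ab\ge1$, also $\lim\|Y_2\|^2\ge(\Omega-\delta)/b^2$.

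*Decoding at the legitimate receiver:* Decode $U$, $\xi_c$ and $\xi_1$ in turn. The three mutual informations per channel use tend to $r_0$, $r_c$ and $r_1$.

*Decoding at the cognitive receiver:* Decode all four codewords jointly, as in a multiple-access channel with a common message [21]. Since $1+b^2p\ge b^2(1+p)$ and $ab\ge1$,
$$r_1\le\mathbb E\,C\Big(\frac{a^2q}{1+p}\Big),\qquad r_c\le\mathbb E\,C\Big(\frac c{1+p}\Big),\qquad r_1+r_c\le\mathbb E\,C\Big(\frac{a^2q+c}{1+p}\Big).$$
With private rate $\mathbb E\,C(p)$, these imply all seven constraints conditional on $U$. The remaining constraint is that the total rate be at most $\frac12H(Y_2)$. It holds in the limit, since Jensen's inequality and $\mathbb E(1+b^2p)\le\Omega$ give
$$2(r_0+r_1+r_2)=\log\frac\Omega{b^2}+\mathbb E\log\Big(1-\frac\delta{1+b^2p}\Big)\le\log\frac{\Omega-\delta}{b^2}.\qquad∎$$

## V. Conditions of Optimality of Achievable Region

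For the weights of Definition 2, define $M$ by
$$2M=\max\big\{\mu_0\log\Omega(\mathbb Eq,\mathbb Ep)+\mathbb Ef(q,p)\big\},\tag{13}$$
over nonnegative random pairs with $(\mathbb Eq,\mathbb Ep)\in\mathcal B$. The objective is $2\sum\mu_ir_i$ with $c=0$. The maximum exists because the laws are tight, $f$ grows logarithmically and $\Omega$ is nonincreasing.

**Theorem 4.** Let $0<b<1\le ab$ and $\mu_1>\mu_0\ge\mu_2>0$. Every maximizer of (13) takes at most two values. Moreover,
$$\max_{\mathcal C}\ (\mu_0R_0+\mu_1R_1+\mu_2R_2)=M$$
under any one of the following conditions.

1. Some maximizer takes a value with $q>0$ and $p>0$.
2. Some maximizer takes a value with $q\ge q_b$. This holds, in particular, if it has $r_1\ge C(q_b)$.
3. $b\le1/2$, $P_1\ge2q_b$, $P_2\ge2$ and $\mu_2\ge\max(b,4b^2)\mu_0$.

**Proof:** Apply Fenchel duality to $\mu_0\log\Omega$ on $\mathcal B$ and the concave envelope of $f$. This gives prices with $M=\overline M(L,s)$. Finiteness forces the price $1/L$ of $q$ to be positive, and $s\ge0$. Every maximizer of (13) almost surely maximizes the second bracket in Definition 2, and its mean $(Q_1,Q_2)$ maximizes the first.

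Thus $u=b^2(1+p)$ maximizes $g$ on $[b^2,\infty)$, and $q=(L-u-\delta)^+$. By (P2) there is at most one such $u$ below $L-\delta$. By (P1) there is at most one other. So the maximizer has at most two values, and Theorem 3 shows that $M$ is achievable. It remains to check a hypothesis of Theorem 2.

Under condition 1, $g$ has a local maximum in $(b^2,L-\delta)$. By (P2), $g$ increases up to that point.

Under condition 2, $L=1+q+b^2p\ge1+q_b$.

Under condition 3, we may assume $L<1+q_b$, so that $Q_1<q_b$. The derivative of the first bracket in $Q_1$ is nonpositive, and $\Omega\ge2b\sqrt{P_2}$. Hence
$$\frac1L\le\frac{\mu_0}{2\sqrt{P_1-Q_1}}\le\frac{\mu_0}{2\sqrt{q_b}}.$$
The bounds $\Lambda(1/x)\le x$, $\Lambda(b^{-2})\ge b^2$ and $\Lambda(4/11)>1+\Lambda(4)$ give $b^2\le q_b\le7/4$. So $(q_b+b^2)^2\le4q_b$, and
$$1-\delta/L\le(q_b+b^2)/L\le\mu_0.$$

Next, $s\le\mu_2/(2b^2)$. If $Q_2\le1$, the derivative of the first bracket in $Q_2$ gives $s\le\mu_0/(2b)$, which suffices. If $Q_2>1$, then $g'(u)=0$ at some $u>2b^2$, and so $s\le\mu_2/u$.

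For $0<u\le b^2$ it follows that
$$(u+\delta)g'(u)\ge\frac{\mu_2}{b^2}-\mu_0-(1-\delta/L)^+-s\ge\frac{\mu_2}{2b^2}-2\mu_0\ge0.\qquad∎$$

**Remark 2.** Condition 3 allows $\mu_0=\mu_2$ with every $\mu_1>\mu_0$. For those channels it therefore determines, by convexity, the largest total rate $R_0+R_1+R_2$ under every lower bound on $R_1$.

We next show that ordinary time sharing cannot replace the rotation. Let $M_G$ be the supremum of
$$\mu_0I(U;Y_1|J)+\mu_1I(X_1;Y_1|U,J)+\mu_2I(X_2;Y_2|X_1,U,J).$$
Here $J$ is a time-sharing variable, $(U,X_1,X_2)$ is jointly Gaussian given $J$, the scalar inputs are independent given $(U,J)$, and the power constraints hold on average over $J$.

This bounds the superposition and dirty paper scheme of [1], with any time sharing and power control. It also covers a Gaussian common part of $W_2$, which can be placed in $U$ because $\mu_2\le\mu_0$.

**Theorem 5.** Let $b^2=1/10$, $a\ge\sqrt{10}$ and $P_2=50.5$. There are $P_1\approx0.474$ and weights $\mu_0=\mu_2\approx0.103$, $\mu_1=1+\mu_0$, for which the weighted sum capacity is $M$ and $M_G<M$. It is attained at $(R_0,R_1,R_2)\approx(0.159,0.155,1.327)$ by a scheme that sends $W_0$ only through the rotation.

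**Proof:** We choose $m=\nu$, $s$ and $L$ so that $g$ is stationary, with equal values, at $u_0=0.2$ and $u_1=10.1$. With $L=1.1x$, the conditions are
$$s=\frac{0.9\,\nu}{111.1},\qquad1-\frac1x=0.99\,\nu\Big(\frac1{0.22}-\frac1{111.1}\Big),\qquad\phi(x)=\nu\big[\phi(50.5)-\phi(10)\big].$$
Dividing the last two gives $\Lambda(1/x)\approx1.3427$. There is a unique solution, with $x\approx1.862$, $L\approx2.048$ and $\nu\approx0.1031$.

The function $g$ increases from the larger root of $\Pi$ up to $u_1$. Since $g(u_0)=g(u_1)$, the point $u_0$ is the smaller root, and these two points are the global maximizers. They correspond to $(q,p)=(L-1.1,\,1)$ and $(0,100)$.

Give each probability $1/2$ and set $P_1=(L-1.1)/2$. The mean powers are then $(P_1,P_2)$, so $\xi_0$ receives no power. Put $\Omega_0=\Omega(P_1,P_2)=(L+11)/2$. Since $\nu^2L/s<27<\Omega_0^2$, the number $\kappa=b^2(s-\nu^2L/\Omega_0^2)$ is positive. The arithmetic–geometric mean inequality gives, on $\mathcal B$,
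$$\frac{P_1-Q_1}L+sb^2(P_2-Q_2)-\nu\Big(\frac{\Omega(Q_1,Q_2)}{\Omega_0}-1\Big)\ge\kappa(P_2-Q_2).\tag{14}$$
So $(P_1,P_2)$ maximizes the first bracket in Definition 2. Our two-point law therefore maximizes (13), and condition 1 of Theorem 4 holds.

Now take a Gaussian scheme. Given $J$, let $q,p$ be the variances of $X_1,X_2$ conditional on $U$, and let $y$ be the variance of $Y_1$. Then $y\ge1+q+b^2p$ and $\mathbb Ey\le\Omega(\mathbb Eq,\mathbb Ep)$. The scheme has value $V=\frac12\mathbb E[\nu\log y+f(q,p)]$.

Let $D\ge0$ be the amount by which
$$\nu(\log y-y/\Omega_0)+f(q,p)-q/L-sb^2p$$
falls short of its maximum over $y>0$ and $q,p\ge0$. By (14),
$$2(M-V)\ge\mathbb ED+\kappa(P_2-\mathbb Ep).$$
The function $D$ vanishes only when $y=\Omega_0$ and $(q,p)$ is one of the two pairs above. The second pair is excluded, because it forces $y\ge11>\Omega_0$. Since $D$ is continuous and grows linearly at infinity, $D\ge\kappa'(p-2)$ on $\{y\ge1+q+b^2p\}$ for some $0<\kappa'\le\kappa$. Hence $2(M-V)\ge48.5\,\kappa'$ for every Gaussian scheme. ∎

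Finally, when the legitimate signal is strong enough, one band suffices for all weights.

**Theorem 6.** Let $0<b<1\le ab$ and $P_1\ge3.93(1+b^2P_2)$. Then $\mathcal C$ is the union of the regions (12) over constant triples $(q,p,c)$.

**Proof:** This union is compact and achievable, so it suffices to show that it contains the rates satisfying (11). Define $x$ and $p'\in[0,Q_2]$ by
$$\log x=H(Y_1^n|W_0)-H(S_\delta|W_0),\qquad\log(1+b^2p')=H(S_\delta|W_0).$$
Then $1\le x\le1+Q_1$. Put $q'=(x-1)(1+b^2p')$. Fact 1 gives $q'+b^2p'\le Q_1+b^2Q_2$.

*Case 1: $q'\le Q_1$ or $x\le4.93$.* Use the triple $(q',p',0)$. Then $2r_1=\log x$, and the EPI gives $R_2\le C(p')$. It remains to check that $\Omega(q',p')\ge\Omega(Q_1,Q_2)$. This is clear if $q'\le Q_1$. If $x\le4.93$, then
$$P_1-q'\ge b^2(P_2-p')\ge b^2(P_2-Q_2).$$
The first two numbers have sum at least $(P_1-Q_1)+b^2(P_2-Q_2)$. Their product is therefore at least $b^2(P_1-Q_1)(P_2-Q_2)$, as required.

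*Case 2: $q'>Q_1$ and $x>4.93$.* Take $q=Q_1$, and define $p,c$ by
$$1+b^2p=\frac q{x-1},\qquad1+q+b^2(p+c)=x(1+b^2p').$$
Then $p,c\ge0$ and $p+c\le Q_2$, so the first two bounds in (12) hold. Apply Theorem 1 given $W_0$, with the parameters of Lemma 3 at $u=b^2(1+p)$. The terms $\log x-q/L$ cancel, leaving
$$H(S|W_0)-H(S_\delta|W_0)\le\log\frac{b^2(1+p)}{1+b^2p}.$$
By (11), $2R_2\le\log(1+p)+\log\frac{1+b^2p'}{1+b^2p}=2r_2$. ∎

## VI. Conclusions

For gains $0<b<1\le ab$ and weights $\mu_1>\mu_0\ge\mu_2>0$, rotated time sharing attains the weighted sum capacity under each condition of Theorem 4, and it can strictly beat Gaussian signaling. Partial cognition thus has a use beyond relaying and precoding: it lets the transmitters agree on a division of the signal space that itself carries information.

The problem is not solved completely. Below the power threshold of Theorem 6, we have not treated weights with $\mu_2>\mu_0$. Nor have we settled in general the optima in which the unshared messages never overlap and $q<q_b$. Our converse holds for every $a$, but the achievability proof requires $ab\ge1$.
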